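# Nearly matching bounds on the number of Jacobian products in deterministic constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Augmented Lagrangian methods are favored for large problems because they need only products with the constraint Jacobian. We determine, up to logarithmic factors, how many such products a deterministic method needs on nonconvex problems with $m$ equality constraints, simple bounds, and arbitrarily many variables. The task is to return either a point with optimality error $\varepsilon$ and constraint violation $t$, or an infeasible point at which the violation has slope below $\sigma$. We assume bounded and Lipschitz continuous first derivatives, a bounded initial objective gap, an initial violation of order $\sigma$, and $\varepsilon^2\le t\le\sigma\le 1/2$. The answer is

$$\frac1{\sigma\varepsilon^2}\Big(1+\min\big\{(m\sigma\varepsilon)^{1/2}t^{-1/4},\ t^{-1/2}\big\}\Big).$$

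For fixed $\sigma$ and $t=\varepsilon$, this is $\varepsilon^{-2}+\min\{\sqrt m\,\varepsilon^{-7/4},\varepsilon^{-5/2}\}$. The upper bound needs no constraint qualification. It is attained by steering the penalty parameter and preconditioning with an occasionally stored Jacobian. The lower bound holds even under the Mangasarian–Fromovitz condition and with Hessian–vector products available. Arithmetic and storage are not counted.

**Keywords** Nonconvex optimization · Augmented Lagrangians · Matrix-free methods · Steering methods · Worst-case complexity · Lower bounds

**Mathematics Subject Classification** 49M37 · 65K05 · 68Q25 · 90C06 · 90C30 · 90C60

## 1 Introduction

Much of the interest in augmented Lagrangian (AL) methods comes from the way they access a problem. Sequential quadratic optimization and interior-point methods typically form the constraint Jacobian at every iterate, whereas an AL method can work with products alone. This motivated Curtis, Jiang, and Robinson [4] to bring the steering rules of exact penalty methods [1] into the AL framework. They adjust the penalty parameter during the minimization by comparing each trial step with an inexpensive feasibility step, and the method remains matrix-free. The experiments in [3,4] support this design.

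A basic question behind it is not answered there: how many products does constrained optimization require, and when is it better to form the Jacobian? Suppose that the constraints satisfy an error bound and that both termination tolerances equal $\varepsilon$. Inexact AL methods need $\tilde O(\varepsilon^{-3})$ gradient evaluations [11]. The recent method of Zuo, Lin, Liu, and Xu [20] needs $O(\varepsilon^{-2})$ Jacobians or, with an accelerated subproblem solver, $\tilde O(\varepsilon^{-5/2})$ products. Since $m$ products determine a Jacobian, this gives

$$\tilde O\big(\min\{m\varepsilon^{-2},\ \varepsilon^{-5/2}\}\big)\tag{1.1}$$

products. The lower bound inherited from unconstrained optimization is $\Omega(\varepsilon^{-2})$ [2].

In this paper we settle the question for deterministic methods, up to logarithmic factors and under Assumption 2.1 below. In the setting of (1.1), the optimal number of products is

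$$\tilde\Theta\big(\varepsilon^{-2}+\min\{\sqrt m\,\varepsilon^{-7/4},\ \varepsilon^{-5/2}\}\big).\tag{1.2}$$

Thus, as many as $\varepsilon^{-1/2}$ possibly degenerate constraints can be handled with essentially the number of queries needed for an unconstrained problem. At that value of $m$, both strategies in (1.1) lose a factor $\varepsilon^{-1/2}$. Our full result, Theorem 4.6, treats separate tolerances for optimality, feasibility, and infeasibility detection in the range $\varepsilon^2\le t\le\sigma\le1/2$. It needs no constraint qualification and allows a Jacobian to cost fewer than $m$ products.

In Sect. 2, we define the cost model. In Sect. 3, we present our algorithm and bound its cost. In Sect. 4, we prove the lower bound and state the overall result. Section 5 lists its limitations.

Several ingredients come from earlier work. Our outer iteration is a smoothed prox-linear iteration [6]. Its merit function and descent analysis are close to those in [20], although we steer by an observed slope instead of a known error bound constant. The inner iteration is Tseng's splitting [16], and comparison with the starting point is a familiar safeguard; see, e.g., [7]. The reuse of derivative matrices goes back at least to Shamanskii [15]. It gives a square-root saving for Hessians [5], and lower bounds for such lazy Hessian methods appear in [17,19]. We also refer to [10] for an $O(\varepsilon^{-5/2})$ AL method for composite problems, and to [12] for an $O(\varepsilon^{-2})$ AL method that assumes independent constraint gradients and solves a linear system per iteration.

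Our lower bound starts from the chain and resisting oracle of [2], lengthened by inner chains of the kind used in [9,13,14]. The closest lower bounds are the $\Omega(\varepsilon^{-5/2})$ bounds for game stationarity in nonconvex–concave minimax problems [14,18]. In [14], the dual dimension grows with the total number of queries. Our main difficulty is that $m$ may be far smaller than that number, so the same constraints must become hard again and again.

*Notation* Norms are Euclidean or spectral unless marked otherwise. We write $f_k:=f(x_k)$, and similarly for other functions. The normal cone to a convex set $X$ is $\mathcal N_X$. Tildes on $O$ and $\Theta$ hide powers of $\log(1/\varepsilon)$.

## 2 A cost model

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\ \text{ subject to }\ c(x)=0,\quad x\in X:=\{x: l\le x\le u\},\tag{2.1}$$

where $c:\mathbb R^n\to\mathbb R^m$ and the bounds may be infinite. Let $g:=\nabla f$, let $J$ be the Jacobian of $c$, and let $\ell(x,y):=f(x)+c(x)^Ty$. A pair with $x\in X$ is an *$(\varepsilon,t)$-KKT pair* if

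$$\operatorname{dist}\big(0,\nabla_x\ell(x,y)+\mathcal N_X(x)\big)\le\varepsilon\quad\text{and}\quad\|c(x)\|\le t.\tag{2.2}$$

A point $x\in X$ is a *$\sigma$-infeasible stationary point* if

$$\|c(x)\|>t\quad\text{and}\quad\chi(x):=\frac{\operatorname{dist}\big(0,J(x)^Tc(x)+\mathcal N_X(x)\big)}{\|c(x)\|}<\sigma.\tag{2.3}$$

An algorithm *solves* (2.1) if it returns one or the other. These are quantitative forms of the two outcomes sought in [4].

With $P$ the projection onto $X$, the residuals used in [4] are $F_{\rm L}:=P[x-\nabla_x\ell]-x$ and $F_{\rm FEAS}:=P[x-J^Tc]-x$. Their norms are bounded by the distances in (2.2) and (2.3), so our upper bound applies to them too. We prove the lower bound for *relaxed* $(\varepsilon,t)$-KKT pairs, for which $\mathcal N_X(x)$ in (2.2) may be replaced by $\mathcal N_X(\bar x)$ for some $\bar x\in X$ with $\|\bar x-x\|\le t$. If $t\ge\varepsilon$, the choice $\bar x=P[x-\nabla_x\ell]$ shows that these include all pairs with $\|F_{\rm L}\|\le\varepsilon$ and $\|c\|\le t$.

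**Assumption 2.1** *The tolerances satisfy $0<\varepsilon\le1/2$ and $\varepsilon^2\le t\le\sigma\le1/2$. The functions $f$ and $c$ are twice continuously differentiable. For a known $L\ge1$, both $g$ and $J$ are bounded by $L$ and $L$-Lipschitz continuous on $X$, and the starting point $x_0\in X$ satisfies*

$$f(x_0)-\inf_Xf+\|c(x_0)\|/\sigma\le L.$$

An algorithm knows $X$, $x_0$, $m$, $L$, and the tolerances. It learns about $f$ and $c$ through two kinds of queries at points $x\in X$.

- A *product query* $(x,y,v)$ costs 1. It returns $f(x)$, $c(x)$, $g(x)$, $J(x)v$, $J(x)^Ty$, and $\nabla^2_{xx}\ell(x,y)v$.
- A *Jacobian query* returns $J(x)$. It costs $\gamma$, a given integer in $[1,m]$.

All other computation is free. If $\gamma=m$, Jacobian queries are redundant and the cost is just the number of product queries. Smaller values describe applications in which the Jacobian is available more cheaply. We define

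$$\mathcal C(\varepsilon,t,\sigma,\gamma):=\frac1{\sigma\varepsilon^2}\Big(1+\min\big\{(\gamma\sigma\varepsilon)^{1/2}t^{-1/4},\ t^{-1/2}\big\}\Big).\tag{2.4}$$

The two strategies in (1.1) share a weakness. Each discards what it knows about the Jacobian after every step, even though a slow run consists of short steps, over which the Jacobian barely changes. The algorithm of the next section exploits this observation.

## 3 A steered algorithm with a stored Jacobian

Assumption 2.1 holds throughout this section, and constants in $O(\cdot)$ depend only on $L$. For a multiplier bound $Y\ge1$, let $\mu:=t/(2Y)$, $\beta:=2LY$, $\mathbb B:=\{y:\|y\|\le Y\}$, and

$$h(u):=\max_{y\in\mathbb B}\big(y^Tu-\tfrac\mu2\|y\|^2\big),\qquad\mathcal L(x,Y):=f(x)+h(c(x)).$$

Where $\|c\|\le t/2$, we have $\mathcal L=f+\|c\|^2/(2\mu)$, the augmented Lagrangian with a zero reference multiplier. Elsewhere the penalty grows linearly. The function $h$ is convex and $Y$-Lipschitz, its gradient is the projection of $u/\mu$ onto $\mathbb B$, and

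$$\max\{0,Y(\|u\|-t/4)\}\le h(u)\le Y\|u\|.\tag{3.1}$$

The step from $x_k$ approximately minimizes $g_k^Ts+h(c_k+J_ks)+\frac\beta2\|s\|^2$ subject to $x_k+s\in X$. Precisely, we compute $s\in X-x_k$ and $y\in\mathbb B$ with residuals

$$e_1\in g_k+\beta s+J_k^Ty+\mathcal N_X(x_k+s),\qquad\|e_1\|\le\varepsilon/16,\tag{3.2a}$$

$$e_2\in\mu y-c_k-J_ks+\mathcal N_{\mathbb B}(y),\qquad\|e_2\|\le\varepsilon^2/(256\beta Y).\tag{3.2b}$$

To do so, we use the variable $w:=(\sqrt\beta s,\sqrt\mu y)$, whose feasible set we call $\Omega$. Noting that $\beta\mu=Lt$, we define $w_0:=(g_k/\sqrt\beta,-c_k/\sqrt\mu)$ and, for any matrix $B\in\mathbb R^{m\times n}$,

$$S(B):=\frac1{\sqrt{Lt}}\begin{pmatrix}0&B^T\\-B&0\end{pmatrix},\qquad\mathcal T_B(w):=w+w_0+S(B)w+\mathcal N_\Omega(w).$$

The inclusions in (3.2) state that $(e_1/\sqrt\beta,e_2/\sqrt\mu)\in\mathcal T_{J_k}(w)$. Given a stored matrix $B$, a bound $\tau\ge\|J_k-B\|$, and $\nu:=1+2\tau/\sqrt{Lt}$, an *inner iteration* computes $\bar w$, $e$, and $w^+$ from

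$$0\in\nu(\bar w-w)+\mathcal T_B(\bar w)+S(J_k-B)w,\tag{3.3a}$$

$$e:=\nu(w-\bar w)+S(J_k-B)(\bar w-w),\qquad w^+:=w-e/\nu.\tag{3.3b}$$

This takes two product queries and yields $e\in\mathcal T_{J_k}(\bar w)$. Problem (3.3a) is a convex proximal AL subproblem with constraint matrix $B$. If $B=0$, it is solved by two projections.

**Algorithm 1** Step computation (the matrix $B$, point $z$, and counter $i$ persist between calls)

1. If no Jacobian has been stored in the current stage, set $\tau\leftarrow L$. Otherwise, set $\tau\leftarrow L\min\{2,\|x_k-z\|\}$. Set $w\leftarrow0$.
2. If $i=\gamma$, query $J_k$, set $(B,z,i)\leftarrow(J_k,x_k,0)$, and **return** the pair $(s,y)$ given by the zero of $\mathcal T_B$.
3. Perform (3.3) and set $i\leftarrow i+1$.
4. If $\bar w$ and $e$ satisfy (3.2), **return** the pair given by $\bar w$. Otherwise, set $w\leftarrow w^+$ and go to line 2.

**Algorithm 2** Steered algorithm

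1. Set $k\leftarrow0$, $Y\leftarrow1$, $B\leftarrow0$, and $i\leftarrow0$.
2. If $\|c_k\|>t$ and $\chi_k<\sigma$, **return** $x_k$.
3. If $\|c_k\|>t$ and $Y\chi_k<2(\|g_k\|+1)$, begin a new *stage*: set $Y\leftarrow2Y$, $B\leftarrow0$, and $i\leftarrow0$. Let $x_{k+1}$ be whichever of $x_k$ and $x_0$ gives the smaller value of $\mathcal L(\cdot,Y)$, and go to line 6.
4. Compute $(s_k,y_k)$ by Algorithm 1 and set $x_{k+1}\leftarrow x_k+s_k$.
5. If $\beta\|s_k\|<\varepsilon/4$ and $\|c_{k+1}\|\le t$, **return** $(x_{k+1},y_k)$.
6. Set $k\leftarrow k+1$ and go to line 2.

Line 3 is a steering rule in the spirit of [4]. Outside the feasibility target, it halves $\mu$ as soon as the objective gradient could cancel a substantial part of the available descent in the violation. It does not wait for $\mathcal L$ to be minimized.

### 3.1 Well-posedness

We first show that Algorithm 1 terminates, at a rate governed by the error in $B$.

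**Lemma 3.1** *Iteration (3.3) is well defined. The residual in inner iteration $j+1$ of a call to Algorithm 1 satisfies $\|e\|\le2\nu\|w_0\|(1-\frac3{8\nu})^{j/2}$.*

*Proof* Each operator $\mathcal T_B$ is maximal monotone and 1-strongly monotone. Hence $\bar w$ and the zero $w_*$ of $\mathcal T_{J_k}$ exist and are unique. Since $w_0\in\mathcal T_{J_k}(0)$, we have $\|w_*\|\le\|w_0\|$.

From $\|S(J_k-B)\|\le\nu/2$ we obtain $\|w^+-\bar w\|\le\frac12\|w-\bar w\|$ and $\|e\|\le\frac32\nu\|w-\bar w\|$. Therefore,

$$\begin{aligned}\|w^+-w_*\|^2&=\|w-w_*\|^2-\tfrac2\nu e^T(\bar w-w_*)+\|w^+-\bar w\|^2-\|w-\bar w\|^2\\&\le\|w-w_*\|^2-\tfrac2\nu\|\bar w-w_*\|^2-\tfrac34\|w-\bar w\|^2\\&\le\big(1-\tfrac3{8\nu}\big)\|w-w_*\|^2.\end{aligned}$$

The middle line also gives $\|w-\bar w\|^2\le\frac43\|w-w_*\|^2$, so that $\|e\|\le2\nu\|w-w_*\|$. The result follows. □

### 3.2 Worst-case cost

We call a step *long* if $\beta\|s_k\|\ge\varepsilon/4$ and *short* otherwise.

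**Lemma 3.2** *The following hold true.*

*(i) A long step yields $\mathcal L(x_{k+1},Y)\le\mathcal L(x_k,Y)-\frac\beta8\|s_k\|^2$.*

*(ii) After a short step, either line 5 returns an $(\varepsilon,t)$-KKT pair, or the next iteration returns in line 2 or begins a new stage.*

*Proof* Write $(s,y)=(s_k,y_k)$ and $u:=c_k+J_ks+e_2$. By (3.2b), $y=\nabla h(u)$. Moreover,

$$\|u-c_{k+1}\|\le\|e_2\|+\tfrac L2\|s\|^2.\tag{3.4}$$

Convexity gives $h(u)\le h(c_k)+y^TJ_ks+Y\|e_2\|$, and (3.2a) gives $(g_k+J_k^Ty)^Ts\le-\beta\|s\|^2+e_1^Ts$. Since $L(1+Y)\le\beta$,

$$\mathcal L(x_{k+1},Y)-\mathcal L(x_k,Y)\le-\tfrac\beta2\|s\|^2+\|e_1\|\|s\|+2Y\|e_2\|.$$

For a long step, the last two terms are at most $\frac\beta4\|s\|^2$ and $\frac\beta8\|s\|^2$. This proves (i).

For a short step, (3.2a) and Lipschitz continuity give

$$\operatorname{dist}\big(0,\nabla_x\ell(x_{k+1},y)+\mathcal N_X(x_{k+1})\big)\le\|e_1\|+2\beta\|s\|\le\varepsilon.\tag{3.5}$$

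If $\|c_{k+1}\|\le t$, we are done, so suppose otherwise. By (3.4) and $\varepsilon^2\le t$, we have $\|u-c_{k+1}\|\le t/(64LY^2)$. Thus $\|u\|>t/2$, so $y=Yu/\|u\|$ and

$$\Big\|y-Y\frac{c_{k+1}}{\|c_{k+1}\|}\Big\|\le\frac{2Y\|u-c_{k+1}\|}{\|c_{k+1}\|}\le\frac1{32L}.$$

With (3.5), this gives $Y\chi_{k+1}\le\|g_{k+1}\|+\varepsilon+\frac1{32}$. Hence the test in line 3 holds at $x_{k+1}$. □

We now combine the two lemmas.

**Theorem 3.3** *Under Assumption 2.1, Algorithm 2 solves (2.1) at cost $O\big(\mathcal C(\varepsilon,t,\sigma,\gamma)\log(1/\varepsilon)\big)$. If, in addition, $\chi\ge\sigma_*$ at all infeasible points of $X$ for some $\sigma_*\in[\sigma,1]$, then it returns an $(\varepsilon,t)$-KKT pair and the bound holds with $\sigma_*$ in place of $\sigma$. The algorithm need not know $\sigma_*$.*

*Proof* For the first claim, put $\sigma_*:=\sigma$. In both cases $Y$ is doubled only when $\chi_k\ge\sigma_*$ and $Y\chi_k<4L$, so $Y\le8L/\sigma_*$ throughout.

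Fix a stage. By line 3, (3.1), and Assumption 2.1, its first iterate has $\mathcal L-\inf_Xf\le8L^2$. By Lemma 3.2, all its steps except possibly the last are long, and the long steps satisfy $\sum\beta\|s_k\|^2\le64L^2$. Consequently,

$$\text{the stage has }O(Y/\varepsilon^2)\text{ steps, and its long steps have total length }O(1/\varepsilon).\tag{3.6}$$

Whenever a step is computed, (3.1) gives $\|c_k\|=O(1)$. Hence $\nu$, $\|w_0\|$, and the reciprocal of the accuracy required of $e$ are polynomially bounded in $1/\varepsilon$. By Lemma 3.1, there is $\Lambda=O(\log(1/\varepsilon))$ such that each call to Algorithm 1 makes at most $\Lambda(1+\tau/\sqrt t)$ inner iterations.

Let $I$ be the number of inner iterations in the stage. Each Jacobian query is preceded by its own $\gamma$ inner iterations, so the stage costs $O(I+Y/\varepsilon^2)$. Since $\tau\le2L$,

$$I=O\big(\Lambda Y\varepsilon^{-2}t^{-1/2}\big).\tag{3.7}$$

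For a second bound, divide the inner iterations into epochs at the Jacobian queries. Each epoch has at most $\gamma$ of them. Consider an epoch $j$ other than the first. Suppose that it meets $n_j$ calls to Algorithm 1, and that the path from $z$ to the last of the corresponding iterates has length $l_j$. Then $\tau\le Ll_j$, and the size of the epoch is at most

$$\min\big\{\gamma,\ \Lambda n_j(1+Ll_j/\sqrt t)\big\}\le\Lambda n_j+\big(\gamma\Lambda Ln_jl_j/\sqrt t\big)^{1/2}.$$

We sum these bounds using (3.6) and the Cauchy–Schwarz inequality. The size of the first epoch is at most the geometric mean of $\gamma$ and the bound (3.7). Together these give

$$I=O\big(\Lambda Y\varepsilon^{-2}+(\Lambda\gamma Y)^{1/2}\varepsilon^{-3/2}t^{-1/4}\big).\tag{3.8}$$

Both (3.7) and (3.8) grow geometrically from stage to stage. Summing each over $Y=1,2,4,\ldots\le8L/\sigma_*$ proves the cost bound. The output is valid by line 2 and Lemma 3.2(ii), and line 2 never returns under the additional hypothesis. □

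If line 2 of Algorithm 1 is omitted, the method is matrix-free, uses $O(n+m)$ storage, and still satisfies (3.7).

## 4 A lower bound

The hard problem consists of $T$ blocks that must be completed in order, at a price of about $N$ products each. There are only enough constraints to serve about $K$ blocks at a time. We therefore add a *clock* variable that follows the algorithm's progress and hands the constraints from one group of blocks to the next. Lipschitz continuity of the Jacobian limits the speed of this exchange, which produces the square root in (2.4).

The feasibility tolerance creates a second difficulty. By violating the current constraints slightly, an algorithm might gain enough in the objective to hold the clock still. The embedding in Sect. 4.2 prevents this.

Symbols introduced in this section are local to it. Constants in $O(\cdot)$ are universal, and $k$ is an integer larger than a sufficiently large universal constant. We fix positive reals $E,\rho$ and positive integers $K,N,T$, with $T$ a multiple of $K$, such that

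$$E\le2^k,\qquad1\le\rho\le E^2,\qquad T\le E^2,\qquad\tau:=K/E\le1/k,\qquad kN\le\tau\sqrt\rho.\tag{4.1}$$

We set $R:=\min\{\tau\sqrt\rho,E/\sqrt\rho\}$ and $d:=4KN$. Then $1\le R\le\sqrt K$ and $d\le E^2$.

### 4.1 A chain with a clock

Fix $\Psi\in C^\infty(\mathbb R)$ with $\Psi=0$ on $(-\infty,0]$, $\Psi=1$ on $[1,\infty)$, and $0\le\Psi'\le2$. Let $\Psi_1(u):=\int_0^u\Psi$ and $\Psi_2(u):=\int_0^u\Psi_1$. With $u_+:=\max\{u,0\}$, we have

$$(u-1)_+\le\Psi_1(u)\le u\Psi(u)\le u_+\qquad\text{and}\qquad\Psi_1(u)^2\le2\Psi_2(u)\le u_+^2.$$

Define

$$\Phi(u):=\Psi_1(u+2)-\Psi_1(u-5),\qquad\theta(u):=u-\Psi_1(u-1),\qquad\Pi_\varrho(v):=\varrho\,\theta\Big(\frac{\|v\|}\varrho\Big)\frac v{\|v\|},$$

with $\Pi_\varrho(0):=0$. These functions have the following properties.

- We have $0\le\Phi\le7$ and $0\le\Phi'\le1$. Also, $\Phi'=1$ on $[-1,5]$ and $\Phi'=0$ outside $[-2,6]$.
- The function $\theta\le2$ is concave and nondecreasing. It is the identity on $[0,1]$ and constant on $[2,\infty)$.
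- The map $\Pi_\varrho$ is the identity on the ball of radius $\varrho$. Outside that ball, $\varrho\le\|\Pi_\varrho(v)\|\le\min\{2\varrho,\|v\|\}$. Its second derivative is $O(1/\varrho)$.
- The Jacobian $\Pi_\varrho'(v)$ is a linear combination of the identity matrix and $vv^T$, and has norm at most 1. It satisfies $\Pi_\varrho'(v)v=\alpha\Pi_\varrho(v)$ for some $\alpha\in[0,1]$.

We also need

$$W(a,b):=2\Psi_2\big(a-1-\Psi_1(b)\big)-\Psi_2\big(a-1-2\Psi_1(b)\big).$$

Its role is comparable to that of the correction term in [14]: it keeps an unfinished block nonstationary even when the two ends of the block differ greatly.

**Lemma 4.1** *The following hold true.*

*(i) $0\le W\le(a-b)^2$, $\|\nabla W\|^2\le16W$, and $\|\nabla^2W\|=O(1)$.*

*(ii) $\partial_aW+\partial_bW\ge0$, and this sum is at least 1 if $a\ge5$ and $b\le1$.*

*(iii) $a\,\partial_aW+b\,\partial_bW\le8W+2$.*

*(iv) $\partial_aW(0,b)=0$ and $\partial_bW(a,0)=0$.*

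*Proof* Put $u_j:=a-1-j\Psi_1(b)$ and $A_j:=\Psi_1(u_j)$ for $j=1,2$. Then $A_1\ge A_2\ge0$ and

$$\partial_aW=2A_1-A_2,\qquad\partial_bW=-2\Psi(b)(A_1-A_2).$$

This gives (iv). It also gives $\partial_aW+\partial_bW\ge A_2$, which proves (ii).

We have $\frac12A_1^2\le\Psi_2(u_1)\le W\le2\Psi_2(u_1)$ and $u_1\le a-b$. These yield the first two claims in (i). The third holds because $A_1-A_2\le1$ wherever $\Psi'(b)\ne0$.

Finally, $b\Psi(b)\ge\Psi_1(b)$, $u_2A_2\ge0$, and $u_1\le A_1+1$. Hence

$$a\,\partial_aW+b\,\partial_bW\le2A_1-A_2+2u_1A_1-u_2A_2\le2A_1^2+4A_1\le8W+2.\qquad\square$$

A *block* is a vector $z=(z_0,\dots,z_N)$ with ends $a:=z_0$ and $b:=z_N$. Let $\hat z$ be $z$ with both ends divided by $\sqrt N$. Define $(Dz)_l:=\hat z_{l-1}-\hat z_l$ for $l=1,\dots,N$, and let $e:=(1,N^{-1/2},\dots,N^{-1/2},1)$. Then $\|D\|\le2$, $De=0$, $\|e\|\le\sqrt3$, and

$$|a-b|\le N\|Dz\|,\qquad e^Tz\le3(b_++N\|Dz\|),\qquad\|\eta\|\le2N\|D^T\eta\|\ \text{ for all }\eta\in\mathbb R^N.\tag{4.2}$$

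The first two bounds follow from the telescoping estimate $|\sqrt N\hat z_l-b|\le N\|Dz\|$. The third follows from $\eta_l=\sqrt Nr_0+r_1+\dots+r_{l-1}$, where $r=D^T\eta$.

The chain has a clock $s\in\mathbb R$, blocks $z_1,\dots,z_T$ with ends $(a_i,b_i)$, and scalar *gates* $p_1,\dots,p_T$. We write $P_i:=\Psi(p_i)$, with $P_i:=1$ for $i\le0$ and $P_i:=0$ for $i>T$. For $j=1,\dots,T/K$, *window* $j$ is the index set $\mathcal W_j:=\{(j-1)K+1,\dots,jK\}$. We stack its blocks in a vector $z^j$, on which $D$ acts blockwise. Let $F:=F_1+F_2+F_3+F_4$, where

$$\begin{aligned}F_1&:=\sum_{i=1}^T\Big[\Psi_1(-a_i)+\Psi_1(-p_i)-P_{i-1}\Phi(a_i)-\big(P_{i-1}\Psi(b_i)+P_{i+1}\big)\Phi(p_i)\Big],\\F_2&:=k^2\Big[2\Psi_1(s)-s-2\sum_{i=1}^T\big(\Psi_1(s-i+1)-\Psi_1(s-i)\big)P_i\Big],\\F_3&:=-\sum_jR^2\,\theta\Big(R^{-2}\sum_{i\in\mathcal W_j}W(a_i,b_i)\Big),\\F_4&:=\sum_j\Psi_1\big(\|z^j\|-100K\big).\end{aligned}$$

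The clock activates window $j$ through the function

$$\varphi_j:=\psi_j^k,\qquad\psi_j(s):=\Psi\big(1+4(s/K-j+1)\big)\,\Psi\big(1+4(j-s/K)\big).$$

It equals 1 on $[(j-1)K,jK]$ and has compact support in $I_j:=((j-\frac32)K,(j+\frac12)K)$. Intervals $I_j$ whose indices have the same parity are disjoint. Given matrices $U_j\in\mathbb R^{d\times KN}$ with orthonormal columns, we set

$$C_\iota:=\tau\sum_{j\equiv\iota\ (\mathrm{mod}\ 2)}\varphi_j(s)\,U_j\,\Pi_{300K}(Dz^j)\in\mathbb R^d,\qquad\iota\in\{0,1\}.$$

Finally, let $M:=T(N+2)$ and let $V\in\mathbb R^{3M\times M}$ have orthonormal columns. We regard $F$ and $C_\iota$ as functions of $\xi=(s,\xi')$ through $(z_1,p_1,\dots,z_T,p_T)=V^T\xi'$.

The next lemma shows that approximate stationarity forces the last gate to be positive.

**Lemma 4.2** *Suppose that $\xi$ and $\hat y_0,\hat y_1\in\mathbb R^d$ satisfy*

$$\Big\|\nabla F+\sum_\iota(C_\iota')^T\hat y_\iota\Big\|\le\frac1{100},\tag{4.3}$$

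$$\|\hat y_\iota\|\le kE\quad\text{and}\quad\hat y_\iota^TC_\iota\ge R\sqrt\rho\,\|C_\iota\|-R^2\quad\text{for }\iota=0,1.\tag{4.4}$$

*Then $p_T>0$.*

*Proof* Suppose that $p_T\le0$. We reach a contradiction in five steps.

**Step 1: The gradient in each window is small.** Moving $z_i$ along $e$ changes neither $C_\iota$ nor $F_2$. If $r_i$ is the $z_i$-component of the residual in (4.3), then

$$\partial_{a_i}F_1+\partial_{b_i}F_1+(\partial_{a_i}+\partial_{b_i})F_3+e^T\nabla_{z_i}F_4=e^Tr_i.\tag{4.5}$$

The first three terms are nonpositive, and $\|\nabla_{z^j}F_4\|\le1$. Hence $\|\nabla_{z^j}F_1\|\le1.01\sqrt3<2$. Since $\theta'$ vanishes on $[2,\infty)$, Lemma 4.1(i) gives $\|\nabla_{z^j}F_3\|\le6R$. Thus

$$\|\nabla_{z^j}F\|\le9R.\tag{4.6}$$

**Step 2: Active windows are bounded.** Let $s\in I_j$ and let $\iota$ be the parity of $j$. Then only window $j$ contributes to $C_\iota$. Put $S_j:=\hat y_\iota^TC_\iota$, so that $S_j\ge-K$ by (4.4).

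We have $a_i\partial_{a_i}F_1\ge-6$ and $b_i\partial_{b_i}F_1\ge-14$. By Lemma 4.1(iii), $(z^j)^T\nabla_{z^j}F_3\ge-16R^2-2K\ge-18K$. The inner product of the residual with $z^j$ therefore gives, for some $\alpha\in[0,1]$,

$$\Psi(\|z^j\|-100K)\,\|z^j\|+\alpha S_j\le38K+\|z^j\|/100.$$

This excludes $\|z^j\|\ge101K$. Hence $\|Dz^j\|\le202K$, the map $\Pi_{300K}$ is the identity near $Dz^j$, and we may take $\alpha=1$. It follows that $|S_j|\le40K$.

**Step 3: The clock is at a transition.** Choose an integer $i$ with $s\in[i-1,i]$. Direct differentiation gives

$$\partial_sF_2=k^2(1-2\bar P),\qquad\bar P:=\big(1-\Psi(s-i+1)\big)P_{i-1}+\Psi(s-i+1)P_i.$$

The rest of the $s$-component of the residual consists of at most two terms $\tau\varphi_j'(s)\hat y_\iota^TU_jDz^j$. If $\psi_j(s)\ge\frac14$, then $|\varphi_j'|=O(k/K)\varphi_j$, and the term is $O(k|S_j|/K)=O(k)$. Otherwise $|\varphi_j'|=O(k4^{-k}/K)$, and the term is $O(k^24^{-k}E)=O(1)$.

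Thus $|1-2\bar P|=O(1/k)$, and so

$$\tfrac14\le\bar P\le\tfrac34.\tag{4.7}$$

Since $P_T=0$, this implies $1\le i\le T$. From now on, let $j$ be the window containing $i$. Then $\varphi_j(s)=1$.

**Step 4: The constraints of window $j$ nearly hold.** By (4.3) and (4.6), $\tau\|D^TU_j^T\hat y_\iota\|\le10R$. By (4.2) and (4.1),

$$\|U_j^T\hat y_\iota\|\le20RN/\tau\le\tfrac12R\sqrt\rho.$$

Since $C_\iota=\tau U_jDz^j$, inequality (4.4) now gives $\|C_\iota\|\le2R/\sqrt\rho$. Hence $N\|Dz^j\|\le R$. By (4.2) and Lemma 4.1(i), the argument of $\theta$ for this window is at most 1, so $\theta'=1$ there.

**Step 5: There is no transition.** Every occurrence of $P_l$ in $F$ has a nonpositive coefficient. Hence

$$\partial_{p_l}F\le-\Psi(-p_l)-\big(P_{l-1}\Psi(b_l)+P_{l+1}\big)\Phi'(p_l).$$

The maps $C_\iota$ do not depend on the gates, so (4.3) yields

$$P_{l-1}\Psi(b_l)+P_{l+1}\ge\tfrac14\ \Longrightarrow\ P_l=1\qquad(1\le l\le T).\tag{4.8}$$

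In particular, $P_i\ge\frac14$ implies $P_{i-1}=1$; for $i=1$ this holds by convention. With (4.7), we conclude that $P_{i-1}\ge\frac14$ in any case.

Suppose that $b_i<1$. If $a_i\le5$, then $\partial_{a_i}F_1\le-\frac14$. If $a_i\ge5$, then $(\partial_{a_i}+\partial_{b_i})F_3\le-1$ by Step 4 and Lemma 4.1(ii). By (4.2), we also have $e^T\nabla_{z_i}F_4\le3(1+R)/(100K)\le0.06$. The left side of (4.5) is then at most $-0.19$, whereas the right side is at least $-\sqrt3/100$.

Therefore $b_i\ge1$. Now (4.8) gives $P_i=1$ and then $P_{i-1}=1$, contradicting (4.7). □

### 4.2 Embedding the chain in a constrained problem

We use the following theorem of Kashin [8]. There is a universal $\kappa_0\in(0,1]$ such that, for every $d$, some $A\in\mathbb R^{2d\times d}$ with orthonormal columns satisfies

$$\|Av\|_1\ge\kappa_0\sqrt{2d}\,\|v\|\quad\text{for all }v\in\mathbb R^d.$$

Let $\lambda:=20E/(\kappa_0\sqrt{2d})$, and note that $\lambda\ge1$.

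For $\iota=0,1$, we add free variables $w_\iota\in\mathbb R^d$ and nonnegative variables $q_\iota^\pm\in\mathbb R^{2d}$. Put $\omega_\iota:=w_\iota/\tau$ if $\tau\rho<E$, and $\omega_\iota:=0$ otherwise. With $\pi_\iota:=\Pi_{2E}(\omega_\iota)$ and $u_\iota:=C_\iota-\omega_\iota/\rho$, define

$$\hat f:=F+\sum_\iota\Big[\pi_\iota^TC_\iota-\frac{\|\pi_\iota\|^2}{2\rho}+\lambda\mathbf 1^T(q_\iota^++q_\iota^-)\Big],\qquad\hat c_\iota:=Au_\iota-q_\iota^++q_\iota^-.\tag{4.9}$$

We write $\hat J$ for the Jacobian of $\hat c=(\hat c_0,\hat c_1)$.

When $\pi_\iota=\omega_\iota$, the first two terms in brackets equal $\frac\rho2(\|C_\iota\|^2-\|u_\iota\|^2)$. Fixing $u_\iota$ at a small value therefore leaves the quadratic penalty function for $(F,C)$, shifted by a constant. A small violation of the constraints thus has no effect on the clock. At the same time, the large curvatures of the two squares cancel.

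**Lemma 4.3** *For every choice of $V$ and the $U_j$, the following hold true.*

*(i) $\|\nabla\hat f\|=O(k^2E)$, $\|\nabla^2\hat f\|=O(k^2)$, $\|\hat J\|=O(1)$, and $\hat J$ is $O(k^2/E)$-Lipschitz.*

*(ii) $\hat c(0)=0$, and $\hat f-\hat f(0)\ge-O(k^2T+E\|\hat c\|)$ whenever $q^\pm\ge0$.*

*(iii) Every relaxed $\big(\frac1{100},\frac E{\rho k^2}\big)$-KKT pair of the problem with data (4.9) has $p_T>0$.*

*Proof* (i) The Hessian of $F_1$ has a bounded number of bounded entries in each row. In the Hessian of $F_2$, the gate block is diagonal and at most two gates are coupled to $s$. The terms of $F_3$ and $F_4$ involve separate windows. By Lemma 4.1(i), each has gradient $O(R)$ and Hessian $O(1)$. Thus $\|\nabla F\|=O(k^2\sqrt T)$ and $\|\nabla^2F\|=O(k^2)$.

Since $\varphi_j'=O(k/K)$ and $\varphi_j''=O(k^2/K^2)$, we have

$$\|C_\iota\|=O(\tau K),\qquad\|C_\iota'\|=O(\tau k),\qquad\|C_\iota''\|=O(k^2/E).$$

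As a function of $w_\iota$, the map $\pi_\iota$ and its first two derivatives are $O(E)$, $O(1/\tau)$, and $O(1/(\tau^2E))$, respectively. The claims follow from the product rule, using $K=\tau E$, $\tau k\le1$, $\tau\rho\ge\tau^2\rho\ge1$, and $\lambda\sqrt d=O(E)$.

(ii) The identity $\hat c(0)=0$ is immediate, and we have $F\ge-O(k^2T)$ and $\hat f(0)\le0$. We now drop the index $\iota$. Since $\pi^T\omega\ge\|\pi\|^2$, we have $\pi^TC-\|\pi\|^2/(2\rho)\ge-4E\|u\|$. Moreover,

$$\lambda\mathbf 1^T(q^++q^-)\ge\lambda\|Au-\hat c\|_1\ge20E\|u\|-20E\|\hat c\|/\kappa_0.$$

Adding these bounds proves (ii).

(iii) Let $y$ be the multiplier of $\hat c_\iota$. Put $\bar y:=A^Ty$ and $\hat y:=\pi+\bar y$. Stationarity in $\xi$ is exactly (4.3). By Lemma 4.2, it remains to verify (4.4).

Let $\bar q^\pm$ be the components of the nearby point $\bar x$ in the definition of a relaxed pair. There are vectors $\zeta^\pm$ of norm at most $\frac1{100}$ such that $\lambda\mathbf 1\mp y-\zeta^\pm$ is nonnegative and orthogonal to $\bar q^\pm$. Hence

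$$\|y\|_\infty\le\tfrac32\lambda\qquad\text{and}\qquad y^T(\bar q^+-\bar q^-)\ge\tfrac\lambda2\|\bar q^+-\bar q^-\|_1.$$

The first bound gives $\|\hat y\|\le kE$. The vector $r:=Au-\bar q^++\bar q^-$ has norm at most $3E/(\rho k^2)$, so

$$\bar y^Tu\ge\tfrac\lambda2\|Au\|_1-2\lambda\|r\|_1\ge10E\|u\|-E^2/\rho.\tag{4.10}$$

If $\tau\rho\ge E$, then $\hat y=\bar y$, $u=C$, and $R=E/\sqrt\rho$. In this case (4.10) implies (4.4).

Suppose instead that $\tau\rho<E$, so that $R=\tau\sqrt\rho$. Stationarity in $w$ gives

$$\bar y=\Pi_{2E}'(\omega)(\rho C-\pi)-\tau\rho\zeta\quad\text{with}\quad\|\zeta\|\le\tfrac1{100}.\tag{4.11}$$

**Case 1:** $\|\omega\|\le2E$. Then $\hat y=\rho C-\tau\rho\zeta$, and so

$$\hat y^TC\ge\rho\|C\|^2-\tau\rho\|C\|\ge\tau\rho\|C\|-\tau^2\rho.$$

This is (4.4).

**Case 2:** $\|\omega\|>2E$. Then $2E\le\|\pi\|\le4E$ and $\pi^T(\omega-\pi)\ge0$. We multiply (4.11) by $\omega^T$ and use $\Pi_{2E}'(\omega)\omega=\alpha\pi$ and $\rho C-\pi=\omega-\pi+\rho u$. This yields $\bar y^T\omega\ge-4E\rho\|u\|-E\|\omega\|/100$. With (4.10) and $E^2\le E\|\omega\|/2$, we obtain

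$$\hat y^TC=\frac{\pi^T\omega+\bar y^T\omega}\rho+\pi^Tu+\bar y^Tu\ge1.49\,\frac{E\|\omega\|}\rho+2E\|u\|\ge E\|C\|.$$

Since $E>\tau\rho=R\sqrt\rho$, this also implies (4.4). □

### 4.3 Hiding the chain

In the next lemma, a product query returns $\hat f$, $\hat c$, $\nabla\hat f$, and $\hat J^Ty$, together with their derivatives along $v$. A Jacobian query returns $\nabla\hat f$ and $\hat J$.

**Lemma 4.4** *Let $\gamma\ge KN$. For every deterministic algorithm with budget less than $M/5-1$, the matrices $V$ and $U_j$ can be chosen so that its output has $p_T=0$.*

*Proof* We call the $M$ entries of $(z_1,p_1,\dots,z_T,p_T)$ *positions* and order them as listed. Each position owns a column of $V$. For $l\ge1$, entry $l$ of a block also owns the column of $U_j$ that multiplies row $l$ of $D$ for that block.

We choose the columns during the run, keeping one list of vectors for each matrix. To *fix* a position is to choose its columns as unit vectors orthogonal to the relevant list and to the columns of the same matrix already chosen. To *open* a window is to fix all remaining positions in its blocks. Opening a window does not fix any gate.

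We treat the output as one more product query. A query with clock value $s$ is processed as follows, with $y=0$ and $v=0$ for a Jacobian query.

1. Add $\xi'$ and the $\xi'$-part of $v$ to the list for $V$. For each unopened window $j$ with $s\in I_j$, add $w_\iota$, the $w_\iota$-part of $v$, and $A^Ty_\iota$ to the list for $U_j$. Here $\iota$ is the parity of $j$.
2. Fix the first unfixed position, which we call $o$.
3. Open each unopened window $j$ with $s\in I_j$ if this is a Jacobian query or the $KN$th query with clock in $I_j$.

The list for $V$ has fewer than $2M$ vectors, and the list for $U_j$ has at most $3KN=d-KN$. Thus the required columns always exist, including when we fix all remaining positions at the end.

We claim that each answer depends only on the columns fixed so far. At the query point, position $o$ and all positions unfixed after item 2 have value zero. These include every gate after $o$. Consider the derivative of $F$ with respect to an unfixed position after $o$.

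- For an interior entry of a block or an end $b_i$, it vanishes by $\Psi'(0)=0$, Lemma 4.1(iv), and the radial form of $F_4$.
- For an end $a_i$, it vanishes because, in addition, $\Psi(0)=0$ and $P_{i-1}=0$.
- For a gate $p_i$, it equals $-P_{i-1}\Psi(b_i)\Phi'(0)$. Either $P_{i-1}=0$, or $o$ lies in block $i$. In the latter case the window was unopened, so $b_i=0$.

Hence $F$ and $\nabla F$ are determined by the fixed columns.

We turn to $C_\iota$. A window with $s\notin I_j$ contributes nothing near the query point, and the contribution of an opened window is completely determined. In an unopened window with $s\in I_j$, the vectors $Dz^j$, $U_j^T\pi_\iota$, and $U_j^TA^Ty_\iota$ vanish on all rows whose positions come after $o$. The matrix $\Pi'_{300K}(Dz^j)$ preserves this property, and $D^T$ maps such vectors to vectors that vanish after $o$.

It follows that $\hat f$, $\hat c$, $\nabla\hat f$, and $\hat J^Ty$ are determined. The same argument applies at $x+\delta v$ for all small $\delta$, so their derivatives along $v$ are determined too. At a Jacobian query, all contributing windows have been opened, so $\hat J$ is determined. This proves the claim. The run is therefore the actual run of the algorithm on the completed problem.

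Opening a window fixes at most $2KN$ positions, and each clock value lies in at most two intervals $I_j$. So product queries account for at most 5 fixed positions each on average. A Jacobian query accounts for at most $1+4KN\le5\gamma$. Fewer than $M$ positions are thus fixed during the run.

The gate $p_T$ can be fixed only after all other positions. Its column is therefore chosen after the run, and it is orthogonal to the output. □

### 4.4 Overall complexity result

It remains to choose the parameters and scale the problem.

**Theorem 4.5** *There are universal positive constants $L_0$, $\varepsilon_0$, and $\kappa$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\varepsilon^2\le t\le\sigma\le1/2$, and $1\le\gamma\le m$. For every deterministic algorithm, there is a $C^\infty$ instance of (2.1) with $m$ constraints, in some dimension $n$, such that:*

*(i) Assumption 2.1 holds with $L=L_0$, and $x_0$ is feasible;*

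*(ii) the Mangasarian–Fromovitz constraint qualification holds at all feasible points, and $\|F_{\rm FEAS}\|\ge\sigma\|c\|$ on $X$;*

*(iii) the algorithm does not return a relaxed $(\varepsilon,t)$-KKT pair at cost below $\kappa\,\mathcal C(\varepsilon,t,\sigma,\gamma)/\log^{16}(1/\varepsilon)$.*

*Proof* Set

$$k:=\Big\lceil\log_2\frac1{\sigma\varepsilon}\Big\rceil,\qquad E:=\frac1{\sigma\varepsilon k^4},\qquad\rho:=\min\Big\{\frac1t,E^2\Big\},\qquad T_0:=\frac{\sigma E^2}{k^2}=\frac1{\sigma\varepsilon^2k^{10}}.$$

Then $k=\Theta(\log(1/\varepsilon))$ and $\rho\ge1/(k^8t)$. For small $\varepsilon_0$, we also have $T_0\ge E\ge1$. Let

$$N_0:=\min\Big\{\Big(\frac{\gamma\sqrt\rho}{34kE}\Big)^{1/2},\ \frac{\sqrt\rho}{2k^2}\Big\}\ge\frac1{6k^6}\min\big\{(\gamma\sigma\varepsilon)^{1/2}t^{-1/4},\ t^{-1/2}\big\}.$$

It suffices to prove a lower bound of order $T_0\max\{1,N_0\}$.

If $N_0\ge1$, put $N:=\lfloor N_0\rfloor$ and $K:=\lceil kNE/\sqrt\rho\rceil$. Then $K\le2kNE/\sqrt\rho\le E/k$ and $17KN\le\gamma$. Let $T$ be the largest multiple of $K$ not exceeding $T_0$. Conditions (4.1) hold, and we use the data (4.9), which have $16KN\le m-1$ constraints. Lemma 4.4 applies with $M\ge T_0N_0/4$.

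If $N_0<1$, put $T:=\lfloor T_0\rfloor$ and use a rotated copy of

$$\hat f:=\sum_{i=1}^T\big[\Psi_1(-p_i)-P_{i-1}\Phi(p_i)\big],$$

with no constraints $\hat c$. The bounds in Lemma 4.3(i)–(ii) hold. So does the conclusion of part (iii): if $p_T\le0$, then the first index with $p_i<1$ has $\partial_{p_i}\hat f\le-1$. The procedure of Lemma 4.4, now without windows, fixes one gate per query. It keeps $p_T=0$ for every budget below $T-1$.

In either case, put $\vartheta:=k^2/E$ and define

$$G(x):=\frac{\hat f(x/\vartheta)-\hat f(0)}{kE^2},\qquad\tilde c(x):=\vartheta\,\hat c(x/\vartheta).$$

We pad $\tilde c$ to $m-1$ components by adding new free variables that are constrained to equal zero. With one more free variable $x^0$, the instance is

$$\text{minimize }\ \Psi_1(x^0+2)\ \text{ subject to }\ c^0:=4\sigma x^0-G(x)=0,\quad\tilde c(x)=0,\quad q^\pm\ge0.$$

The starting point is the origin.

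By Lemma 4.3(i), $\|\nabla G\|=O(1/k)\le1$. The Hessian of $G$ and the first two derivatives of $\tilde c$ are $O(1)$. The origin is feasible and has objective gap at most 2. This proves (i).

The columns of the Jacobian for $x^0$, $q^+$, and the padding variables form a nonsingular matrix. Increasing all entries of $q^+$ and $q^-$ equally, with a compensating change in $x^0$, gives a null direction that points strictly into the bounds. Hence the constraint qualification holds.

The $x^0$-component of $F_{\rm FEAS}$ has magnitude $4\sigma|c^0|$. Without the contribution of $c^0$, the components for $q^\pm$ and the padding variables have norm at least $\|\tilde c\|$, because increasing $q^\pm$ is never obstructed. Since $P$ is nonexpansive,

$$\|F_{\rm FEAS}\|\ge\max\{4\sigma|c^0|,\ \|\tilde c\|-|c^0|\}.$$

The first term is at least $\sigma\|c\|$ if $|c^0|\ge\|c\|/4$. Otherwise the second is at least $\|c\|/2$. This proves (ii).

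Now take a relaxed $(\varepsilon,t)$-KKT pair. Lemma 4.3(ii) gives

$$G(x)\ge-O(\sigma/k+t/k^3)\ge-\sigma.$$

Hence $x^0\ge-\frac12$, where the objective has derivative 1. The multiplier $y^0$ of $c^0$ satisfies $|1+4\sigma y^0|\le\frac12$, so $-y^0\ge1/(8\sigma)$.

We divide the stationarity condition in $x$ by $-y^0/(k^3E)$. This shows that $x/\vartheta$, with a rescaled multiplier, gives a relaxed KKT pair for $(\hat f,\hat c)$ with tolerances

$$8\sigma\varepsilon k^3E=\frac8k\le\frac1{100}\qquad\text{and}\qquad\frac t\vartheta\le\frac E{\rho k^2}.$$

By Lemma 4.3(iii), $p_T>0$. The rotations chosen above exclude this within the stated budgets, which proves (iii). □

Combining the two bounds gives our main result.

**Theorem 4.6** *Fix $L\ge L_0$. Let $0<\varepsilon\le\varepsilon_0$, $\varepsilon^2\le t\le\sigma\le1/2$, and $1\le\gamma\le m$. Consider all instances of (2.1) with $m$ constraints and any number of variables that satisfy Assumption 2.1. The least worst-case cost at which a deterministic algorithm solves these instances is*

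$$\tilde\Theta\big(\mathcal C(\varepsilon,t,\sigma,\gamma)\big),$$

*uniformly in $\varepsilon,t,\sigma,\gamma$, and $m$. The same is true for the subclass satisfying Theorem 4.5(ii).*

*Proof* The upper bound is Theorem 3.3. The instances of Theorem 4.5 have no $\sigma$-infeasible stationary points, since $\chi\|c\|\ge\|F_{\rm FEAS}\|\ge\sigma\|c\|$. An algorithm that solves them must therefore return an $(\varepsilon,t)$-KKT pair, and Theorem 4.5(iii) applies. □

We close this section by interpreting Theorem 4.6. Table 1 lists three special cases with $\gamma=m$.

**Table 1** Optimal number of product queries, up to logarithmic factors

| Tolerances | Number of queries |
|---|---|
| $\sigma$ fixed, $t=\varepsilon$ | $\varepsilon^{-2}+\min\{\sqrt m\,\varepsilon^{-7/4},\ \varepsilon^{-5/2}\}$ |
| $\sigma$ fixed, $t=\varepsilon^2$ | $\min\{\sqrt m\,\varepsilon^{-2},\ \varepsilon^{-3}\}$ |
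| $\sigma=t=\varepsilon$ | $\varepsilon^{-3}+\min\{\sqrt m\,\varepsilon^{-9/4},\ \varepsilon^{-7/2}\}$ |

In general there are three regimes, again up to logarithmic factors.

- If $\gamma\le\sqrt t/(\sigma\varepsilon)$, the cost is what it would be if a whole Jacobian cost a single product.
- If $\gamma\ge1/(\sigma\varepsilon\sqrt t)$, the matrix-free variant of Algorithm 2 is optimal. Stored matrices and factorizations cannot reduce the worst-case cost.
- Between these thresholds, the cost grows like $\sqrt\gamma$. It is attained by refreshing the Jacobian whenever the products spent since the last refresh would have paid for one.

## 5 Conclusion

We have determined, up to logarithmic factors, the deterministic query cost of reaching an approximate KKT pair or an infeasible stationary point under Assumption 2.1. The bound is sharp jointly in the three tolerances and the price of a Jacobian. A steered method attains it and adapts to an unknown error bound constant. The lower bound covers every deterministic rule for updating multipliers and penalty parameters, as well as second-order methods that use products with the Hessian of the Lagrangian.

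The result concerns queries, and we have not tested the method numerically. When it stores a Jacobian, Algorithm 2 holds an $m\times n$ matrix and solves convex subproblems involving that matrix. We do not know whether the intermediate bound can be attained with $O(n+m)$ storage. Our lower bound also does not cover randomized algorithms, problems of fixed dimension, or classes with uniformly bounded third derivatives.
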